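\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\rmse}{rmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Optimal integration along diffusive Markov chains]{Optimal Monte Carlo integration along diffusive Markov chains on closed manifolds}
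\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average over $n$ states of a Langevin diffusion, observed with a small time step $h$, has an error of order $T^{-1/2}$, where $T=nh$. We determine how much can be gained by re-weighting the states when $T$ is large. Consider a closed Riemannian manifold of dimension $d\geq3$, a target measure with smooth positive density, and a Markov chain whose transition densities obey two-sided diffusive bounds. The minimal root mean square error in the Sobolev space $H^s$, $s\geq0$, is of order $N^{-s/d-1/2}$, where $N=\min\{n,T^{d/(d-2)}\}$. It is attained by an unbiased rule with nonnegative weights, which also has the optimal worst case rate $N^{-s/d}$ if $s>d/2$. This covers the unadjusted Langevin algorithm and the accepted moves of Metropolis algorithms with small Gaussian proposals. For the path of the stationary Langevin diffusion on a surface, the minimal error is $\exp(-(2+o(1))\sqrt{\pi\varrho_*(s+1)T})$, where $\varrho_*$ is the minimum of the target density. The weights use the law of the chain, and the cost of computing them is not counted.
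\end{abstract}

\maketitle

\section{Introduction}
Integrals with respect to a probability measure $\mu$ on a $d$-dimensional manifold $\M$ are often computed by running a Markov chain $X_0,X_1,\ldots$ and forming the average
\begin{equation}\label{eq:average}
\frac1n\sum_{k=1}^n f(X_k).
\end{equation}
Many chains in use move by small steps. If one step imitates a diffusion over the time $h$, then $n$ steps cover the time $T=nh$, and \eqref{eq:average} has fluctuations of order $T^{-1/2}$, even for smooth $f$. In this sense, the trajectory is worth about $T$ independent points.

For \emph{independent} points, it is well understood what unequal weights can achieve. Ehler, Gr\"af, and Oates \cite{EGO} proved that optimized nonnegative weights yield the worst case error $(n/\log n)^{-s/d}$ in the Sobolev space $H^s_p(\M)$, and Krieg and Sonnleitner \cite{KS} removed the logarithm for real weights and $p>1$. For the error at a fixed integrand and $p\geq2$, the best rate of any randomized method is $n^{-s/d-1/2}$, cf.~\cite{Bakhvalov,Novak}. It is attained by independent uniform points on Euclidean domains \cite{KNS}. As pointed out in \cite{EGO}, the covering estimates behind such results persist for a \emph{fixed} Markov chain with good mixing properties, see \cite{ADP,Briol,OCBG} for error bounds in that setting. These bounds do not describe the regime $h\to0$, in which the mixing time is unbounded and the states cluster along a rough curve.

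The geometry of that curve has been studied in detail. We refer to \cite{DPR,DPRZ} for cover times of Brownian motion and to \cite{WangZhu} for Wasserstein distances of occupation measures, where the length scale $T^{-1/(d-2)}$ appears. Worst case bounds for real weights can be derived by combining hitting estimates with the geometric characterization in \cite{KS}, and optimal deterministic curves are treated in \cite{EGNS}. The error at a fixed integrand needs a different idea, because the visits to different regions are strongly correlated. For instance, one may fit a control variate on one half of the trajectory and average the residual over the other half. The usual variance bound then gains only $T^{-1/2}$ over the approximation error, which turns out to be far from optimal.

In this paper, we find the optimal errors jointly in $n$ and $h$, for large $T$ and for $\mu$ with a smooth positive density on a closed manifold. For $d\geq3$ and chains that are diffusive in the sense of Definition \ref{def:diffusive}, the re-weighted trajectory is worth
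\begin{equation}\label{eq:N}
N=\min\{n,\;T^{d/(d-2)}\}
\end{equation}
optimally chosen points: the minimal root mean square error in $H^s_2(\M)$ is of order $N^{-s/d-1/2}$ (Theorem \ref{th:main}). Hence, a correlation time of up to $n^{2/d}$ steps costs only a constant factor. The gain does not even require smoothness. For $d=3$ and $h\leq T^{-2}$, any square integrable function is integrated with error of order at most $T^{-3/2}$. For the stationary Langevin diffusion on a surface, a time $T$ proportional to $\log^2n$ suffices for the rate $n^{-s/2-1/2}$, and we identify the critical constant (Theorem \ref{th:surface} and Corollary \ref{co:threshold}). The lower bounds hold for all algorithms, while the upper bounds are attained by unbiased rules with nonnegative weights. These results concern the information contained in the function values. The law of the chain is assumed to be known, and the constants depend on the dimension.

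We first bound the errors from below in terms of the holes of the trajectory, using the random signs argument of Bakhvalov \cite{Bakhvalov}. The main step is then to show that the trajectory contains an \emph{exact} stratified sample, on a random partition that is refined almost as far as the holes permit. To this end, we apply a splitting in the spirit of \cite{MTY,Nummelin} to midpoints of bridges, simultaneously on many scales. On each stratum we use a variant of higher order stratified sampling, cf.~\cite{CG,Haber}. We conclude with consequences for Bayesian cubature and for discretized samplers.

\section{Preliminaries}
Throughout, $\M$ is a smooth, connected, closed Riemannian manifold of dimension $d\geq2$ with geodesic distance $\dist$ and Laplace--Beltrami operator $\Delta$. The target is a probability measure $\mu=\varrho\vol$ with $\varrho$ smooth and positive, and $\varrho_*:=\min\varrho$. For $s\geq0$ and $1<p\leq\infty$, the space $H^s_p=H^s_p(\M)$ is normed by $\|(I-\Delta)^{s/2}f\|_{L_p}$, and $q$ is given by $1/p+1/q=1$. Implied constants never depend on $n$, $h$, or $f$.

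Let $X_0,X_1,\ldots$ be a time-homogeneous Markov chain on $\M$ with arbitrary initial law and with $k$-step transition densities $P_k(x,y)$ with respect to $\mu$. We do not require $\mu$ to be invariant.

\begin{definition}\label{def:diffusive}
Let $K\geq1$ and $0<h\leq1/K$. The chain is called \emph{$(h,K)$-diffusive} if, for all $x,y\in\M$ and all $k\geq1$ with $t=kh\leq1/K$,
\begin{equation}\label{eq:diffusive}
K^{-1}t^{-d/2}\,1_{\{\dist(x,y)\leq\sqrt t\}}\leq P_k(x,y)\leq Kt^{-d/2}.
\end{equation}
\end{definition}

By the Chapman--Kolmogorov equation, $\sup P_k$ is nonincreasing in $k$ and $\inf P_k$ is nondecreasing. We apply \eqref{eq:diffusive} with $k=\lfloor1/(Kh)\rfloor$, for which $t\geq 1/(2K)$, and iterate the lower bound along a chain of boundedly many balls. This gives $\gamma,R>0$, depending only on $\M$, $\mu$, and $K$, such that
\begin{equation}\label{eq:global}
\sup P_k\lesssim1+(kh)^{-d/2}\quad\text{for all }k,\qquad \inf P_k\geq\gamma\quad\text{for }kh\geq R.
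\end{equation}

\begin{example}[Langevin diffusion]\label{ex:langevin}
For $0<t\leq1$ and $\rho=\dist(x,y)$, the kernel $G_t(x,y)$ of $e^{t\Delta}$ with respect to $\vol$ satisfies
\begin{equation}\label{eq:heat}
t^{-\frac d2}e^{-\frac{\rho^2}{3t}}\lesssim G_t(x,y)\lesssim t^{-\frac d2}e^{-\frac{\rho^2}{5t}},\qquad |\nabla_xG_t(x,y)|\lesssim t^{-\frac{d+1}2}e^{-\frac{\rho^2}{5t}},
\end{equation}
cf.~\cite{LiYau} and \cite[Chapter 5]{Hsu}. Let $(Y_t)_{t\geq0}$ be the diffusion with generator $\Delta+\nabla\log\varrho\cdot\nabla$, which is reversible with respect to $\mu$. Conjugation with $\sqrt\varrho$ turns the generator into $\Delta$ plus a bounded potential. By the Feynman--Kac formula, the transition density with respect to $\mu$ is therefore
\begin{equation}\label{eq:FK}
e^{O(t)}\,G_t(x,y)\big/\sqrt{\varrho(x)\varrho(y)}.
\end{equation}
Thus, there is $K$ such that $X_k=Y_{kh}$ is $(h,K)$-diffusive for all $h\leq h_0:=1/K$. The density tends to $1$ uniformly as $t\to\infty$, so that any $\gamma<1$ is admissible in \eqref{eq:global}. Further examples are given in Section \ref{sec:beyond}.
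\end{example}

An \emph{algorithm} $A$ is a measurable function of $X_0,\ldots,X_n$, of the values $f(X_1),\ldots,f(X_n)$, and of independent auxiliary random numbers. It is a \emph{rule} if $Af=\sum_{k=1}^nw_kf(X_k)$ with real random weights that do not depend on $f$. We consider the root mean square error and, for rules and $s>d/p$, the worst case error,
\begin{align*}
\rmse(A,H^s_p)&:=\sup_{\|f\|_{H^s_p}\leq1}\Big(\E\Big|\int_\M f\dd\mu-Af\Big|^2\Big)^{1/2},\\
\wce(A,H^s_p)&:=\sup_{\|f\|_{H^s_p}\leq1}\Big|\int_\M f\dd\mu-Af\Big|.
\end{align*}
The latter is a random variable. The former makes sense for all $s\geq0$, since $X_1,\ldots,X_n$ have densities.

We shall need nested partitions of $\M$. Take a smooth triangulation \cite{Whitehead} and cut each simplex into the $d+1$ pieces on which one barycentric coordinate $b_i$ is largest. The ratios $b_l/b_i$, $l\neq i$, are smooth coordinates that identify such a piece with $[0,1]^d$. The dyadic cubes of side length $2^{-j}$ in all pieces form a partition $\Q_j$ of $\M$, up to a null set. Its elements are called \emph{cells} and satisfy $\diam Q\asymp2^{-j}$ and $\mu(Q)\asymp2^{-jd}$. We write $\mu_Q$ for the normalized restriction of $\mu$ to $Q$.

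Fix an integer $s_0\geq1$, and let $\Pi$ denote the polynomials of degree at most $s_0$ in the above coordinates. For $0\leq s\leq s_0$, we have
\begin{equation}\label{eq:approx2}
\sum_{Q\in\Q_j}\inf_{g\in\Pi}\int_Q|f-g|^2\dd\mu\lesssim2^{-2js}\|f\|^2_{H^s_2}.
\end{equation}
If $d/p<s\leq s_0$, then $\omega_Q(f):=\inf_{g\in\Pi}\sup_Q|f-g|$ satisfies, with the usual modification for $p=\infty$,
\begin{equation}\label{eq:approxinf}
\Big(\sum_{Q\in\Q_j}\mu(Q)\,\omega_Q(f)^p\Big)^{1/p}\lesssim2^{-js}\|f\|_{H^s_p}.
\end{equation}
Indeed, for $s>0$, the space $H^s_p$ embeds into $B^s_{p,\infty}$ in local coordinates \cite[Chapter 7]{Triebel}, so that there are piecewise polynomials $g_j$ on $\Q_j$ with $\|f-g_j\|_{L_p}\lesssim2^{-js}\|f\|_{H^s_p}$, cf.~\cite{DP}. This gives \eqref{eq:approx2}, which is trivial for $s=0$. Summing $\|g_{l+1}-g_l\|_{L_\infty(Q)}\lesssim2^{ld/p}\|g_{l+1}-g_l\|_{L_p(Q)}$ over $l\geq j$ gives \eqref{eq:approxinf}.

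\section{Bounding the errors from below by the uncovered volume}
For $\Gamma=\{X_1,\ldots,X_n\}$, the expected uncovered volume at radius $r$ is
\begin{equation*}
U(r):=\int_\M\Prob\big(\dist(x,\Gamma)>r\big)\dd\mu(x).
\end{equation*}

\begin{proposition}\label{pr:lower}
Let $0<r\leq1$, $s\geq0$, and $1<p\leq\infty$. Every algorithm $A$ satisfies
\begin{equation*}
\rmse(A,H^s_p)^2\gtrsim r^{2s+d}\,U(r).
\end{equation*}
If $s>d/p$, then every rule satisfies $\E[\wce(A,H^s_p)^q]\gtrsim r^{sq}\,U(r)$.
\end{proposition}
Note that the proof applies to any random closed set $\Gamma$ that does not depend on $f$, as long as $A$ depends on $f$ only through $f|_\Gamma$.
\begin{proof}
Choose $j$ with $2^{-j}\asymp r$ such that all cells in $\Q_j$ have diameter at most $r$. Let $W$ be the total measure of the cells that miss $\Gamma$, so that $\E W\geq U(r)$. By rescaling one smooth bump function, we obtain $\psi_Q\geq0$, supported in the interior of $Q\in\Q_j$, with $\int\psi_Q\dd\mu\asymp r^d$. A sum $f=\sum\pm\psi_Q$ over cells of total measure $V$ satisfies $\|(I-\Delta)^kf\|_{L_p}\lesssim r^{-2k}V^{1/p}$ for integers $k\geq0$. The moment inequality for fractional powers of $I-\Delta$ yields $\|f\|_{H^s_p}\lesssim r^{-s}V^{1/p}$.

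The sum of $\psi_Q$ over the missed cells vanishes on $\Gamma$, which shows $\wce(A,H^s_p)\gtrsim r^sW^{1/q}$. Next, let $f=cr^s\sum_{Q\in\Q_j}\epsilon_Q\psi_Q$ with independent uniform signs, where $c>0$ is so small that $\|f\|_{H^s_p}\leq1$. Condition on the chain, the auxiliary random numbers, and the signs of the cells that meet $\Gamma$. Then $Af$ is fixed, while $\int f\dd\mu$ has variance $\gtrsim r^{2s+2d}\cdot Wr^{-d}$. The mean square error, averaged over the signs, is therefore $\gtrsim r^{2s+d}\,\E W$.
\end{proof}

\section{Extracting a stratified sample from the trajectory}\label{sec:extract}
We begin with a rule on a single cell. It uses two stratified samples, each of which provides a polynomial control variate for the other.

\begin{lemma}\label{le:local}
There is an integer $\nu\geq1$, depending only on $\M$, $\mu$, and $s_0$, with the following property. Let $Q\in\Q_j$, and choose two points $y_B,y_B'$ in each cell $B\in\Q_{j+\nu}$ contained in $Q$. Then there is a cubature formula $A_Q$ with these nodes and nonnegative weights such that $A_Qg=\int_Qg\dd\mu$ for all $g\in\Pi$. If all nodes are independent and $y_B,y'_B$ have the law $\mu_B$, then
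\begin{equation*}
\E A_Qf=\int_Qf\dd\mu,\qquad\Var(A_Qf)\leq2\mu(Q)\inf_{g\in\Pi}\int_Q|f-g|^2\dd\mu.
\end{equation*}
\end{lemma}
\begin{proof}
Let the column vector $\phi$ consist of an orthonormal basis of $\Pi$ in $L_2(\mu_Q)$. Rescaling $Q$ to the unit cube shows that $|\phi|\lesssim1$ on $Q$ and that $\phi$ oscillates by $\lesssim2^{-\nu}$ on each $B$, uniformly in $Q$ and $\nu$. Put
\begin{equation*}
D:=\sum_B\mu_Q(B)\phi(y_B)\phi(y_B)^\top,\qquad e:=\int\phi\dd\mu_Q-\sum_B\mu_Q(B)\phi(y_B),
\end{equation*}
and define $D',e'$ in the same way from the points $y_B'$. Then $D-I$, $D'-I$, $e$, and $e'$ are $O(2^{-\nu})$. For large $\nu$, the weights
\begin{equation*}
w_B:=\tfrac{\mu(B)}2\big(1+\phi(y_B)^\top D^{-1}e'\big),\qquad w'_B:=\tfrac{\mu(B)}2\big(1+\phi(y'_B)^\top D'^{-1}e\big)
\end{equation*}
therefore lie in $[0,\mu(B)]$. We have $\sum_Bw_B\phi(y_B)=\frac{\mu(Q)}2(\int\phi\dd\mu_Q-e+e')$. Adding the corresponding identity for the second sample proves exactness on $\Pi$.

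For random nodes, $e'$ has mean zero and is independent of the points $y_B$, and vice versa. Hence, $A_Q$ is unbiased. The weights sum to $\mu(Q)$, so that the Cauchy--Schwarz inequality gives
\begin{equation*}
\E(A_Qf)^2\leq\mu(Q)\sum_B\mu(B)\,\E\big[f(y_B)^2+f(y_B')^2\big]=2\mu(Q)\int_Qf^2\dd\mu.
\end{equation*}
It remains to replace $f$ with $f-g$, which does not change the variance.
\end{proof}

For the rest of this section, the chain is $(h,K)$-diffusive and $T=nh$ is sufficiently large. We fix $\eta\in(0,1/8]$ such that $1/\eta$ is an integer. Constants may depend on $\eta$, $K$, $s_0$, and on $\gamma,R$ from \eqref{eq:global}.

\subsection*{Scales}
Let $N$ be given by \eqref{eq:N} if $d\geq3$, and put $N:=\min\{n,\exp(T^{2/3})\}$ if $d=2$. The finest level is $J:=\lfloor\frac1d\log_2N\rfloor$. Since $n\geq T$, we have $J\to\infty$ as $T\to\infty$, uniformly in $h$, and $J\lesssim T^{2/3}$. We use the levels and radii
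\begin{equation*}
j_i:=J-i^3,\qquad r_i:=2^{-j_i},\qquad i=0,\ldots,I,
\end{equation*}
where $I$ is the largest integer with $j_I\geq J^{2/3}$, and we put $j_{I+1}:=0$. For $J\geq8$, the maximality of $I$ implies $J^{2/3}\leq2(I+1)^2$, and therefore
\begin{equation}\label{eq:gaps}
j_i-j_{i+1}\leq5(i+1)^2\lesssim T^{4/9},\qquad i=0,\ldots,I.
\end{equation}
Let $k_i$ be the smallest positive integer with $\sqrt{k_ih}\geq2\diam B$ for all $B\in\Q_{j_i+\nu}$. Then $k_i$ is nondecreasing in $i$, and $k_ih\leq1/K$ for large $T$. We set
\begin{equation}\label{eq:u}
v_i:=16(i+1)^2k_i/\eta,\qquad u_i:=v_ih\asymp(i+1)^2(h+r_i^2).
\end{equation}

\subsection*{Slots}
Each scale receives its own time intervals, spread over the whole trajectory. Given an offset $o_i\in\{0,\ldots,v_i-1\}$, the \emph{candidates of type $i$} are the intervals
\begin{equation*}
[a,a+2k_i],\qquad a=o_i+lv_i,\quad0\leq l<n_i:=\lfloor n/v_i\rfloor-1.
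\end{equation*}
They lie in $[0,n]$, and $n/v_i=T/u_i\gtrsim T^{5/9}$. For $i=I,I-1,\ldots,0$, we call a candidate a \emph{slot of type $i$} if its interior meets no slot of larger type. A slot of type $i'>i$ rules out at most $4k_{i'}$ integers $a$. In total, at most $\sum_{i'>i}4k_{i'}n/v_{i'}\leq\eta n/4$ integers are ruled out. We choose $o_i$ in a residue class modulo $v_i$ that contains the fewest of them. Then all but at most $\eta n_i$ candidates of type $i$ are slots. The slots are deterministic and have pairwise disjoint interiors.

\subsection*{Labels}
Consider a slot $[a,a+2k]$ of type $i$, where $k=k_i$. Write $x=X_a$, $y=X_{a+k}$, $z=X_{a+2k}$, and let $B\in\Q_{j_i+\nu}$ be the cell containing the \emph{midpoint} $y$. Using an independent random number, we give the slot the \emph{label} $B$ with probability
\begin{equation}\label{eq:accept}
\frac{F_B(x,z)}{P_k(x,y)P_k(y,z)},\qquad\text{where}\quad F_B(x,z):=\essinf_{y'\in B}P_k(x,y')P_k(y',z).
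\end{equation}
Almost surely, this ratio is defined and at most one. With the remaining probability, the slot stays unlabeled. Let $\mathcal G$ be the $\sigma$-algebra generated by the states at the endpoints of all slots and by all labels.

\begin{lemma}\label{le:independent}
Given $\mathcal G$, the midpoints of the labeled slots are independent, and the midpoint of a slot with label $B$ has the law $\mu_B$.
\end{lemma}
\begin{proof}
The slots have disjoint interiors. Given the states at all endpoints, the Markov property shows that the pairs formed by midpoint and label are independent, and each midpoint has a density proportional to $P_k(x,y)P_k(y,z)$. Multiplication by \eqref{eq:accept} shows that the joint density of the midpoint $y$ and the label $B$ is proportional to $F_B(x,z)1_B(y)$, which is constant in $y\in B$.
\end{proof}

All correlations of the trajectory are now contained in $\mathcal G$. It remains to check that there are enough labels. Let $\delta_i$ be the maximum, over $B\in\Q_{j_i+\nu}$, of the probability that fewer than two slots have the label $B$.

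\begin{lemma}\label{le:hitting}
Put $m_i:=\lceil R/u_i\rceil/\eta$. There is a constant $C$ such that, for $i=0,\ldots,I$,
\begin{equation}\label{eq:H}
\delta_i\leq\frac1\eta\exp\Big(-\frac{(1-4\eta)\gamma T}{H_i}\Big),\qquad H_i:=Cu_ir_i^{-d}+u_i\sum_{l=1}^{m_i}\sup P_{lv_i}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and $B$. A slot of type $i$ that starts in the state $x$ receives the label $B$ with probability $\beta(x)=\mu(B)\int F_B(x,z)\dd\mu(z)$. Let $t=k_ih$. If $x$ and $z$ are within distance $\sqrt t/2$ of a fixed point of $B$, then \eqref{eq:diffusive} gives $F_B(x,z)\geq K^{-2}t^{-d}$. Hence,
\begin{equation}\label{eq:beta}
\bar\beta:=\int_\M\beta\dd\mu\gtrsim\mu(B)\asymp r_i^d.
\end{equation}
By the \emph{past} at a given time, we mean the states up to that time and the labels of the completed slots of type $i$. Given the past, a slot that starts $k\geq1$ steps later receives the label $B$ with a probability between $\bar\beta\inf P_k$ and $\bar\beta\sup P_k$.

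We group the candidates of type $i$ into consecutive \emph{rounds} of $m_i$ candidates and discard an incomplete last round. A slot is \emph{counted} if it belongs to a round and is not among the first $\eta m_i$ candidates of that round. Since $u_im_i\lesssim1+u_i\lesssim T^{4/9}$, the number of counted slots is at least
\begin{equation}\label{eq:counted}
(1-2\eta)n_i-m_i\geq(1-3\eta)T/u_i.
\end{equation}

Consider a round with $m$ counted slots, and let $S$ be the number of those with label $B$. In this paragraph, we condition on the past at the start of the round. Each counted slot starts at least $\eta m_iv_i\geq R/h$ steps later, so that $\E S\geq\gamma m\bar\beta$. For an upper bound, condition further on the past at the end of the first counted slot with label $B$. This slot and the next candidate contribute at most $2$ to $S$. For $l\geq1$, the candidate $l+1$ positions further on starts at least $lv_i$ steps after that end. Thus,
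\begin{equation*}
\gamma m\bar\beta\leq\E S\leq\Prob(S\geq1)\Big(2+\bar\beta\sum_{l=1}^{m_i}\sup P_{lv_i}\Big).
\end{equation*}
By \eqref{eq:beta}, we obtain $\Prob(S\geq1)\geq\gamma mu_i/H_i$ if $C$ is large enough.

Let $Z$ be the number of rounds with $S\geq1$. Successive conditioning and \eqref{eq:counted} give
\begin{equation*}
\E\,\eta^Z\leq\exp\big(-(1-\eta)(1-3\eta)\gamma T/H_i\big).
\end{equation*}
The claim follows from $\Prob(Z\leq1)\leq\eta^{-1}\E\,\eta^Z$.
\end{proof}

\subsection*{The rule}
A cell $Q\in\Q_{j_i}$ is \emph{served} if every $B\in\Q_{j_i+\nu}$ contained in $Q$ is the label of at least two slots. In this case, we form $A_Q$ from the midpoints of the first two slots with each of these labels. Let $\Omega$ be the event that all cells in $\Q_{j_I}$ are served.

On $\Omega$, we start with the partition $\Q_{j_I}$. For $i=I-1,\ldots,0$, we replace each current cell of level $j_{i+1}$ with its subcells of level $j_i$, provided that all of them are served. The result is a partition $\mathcal S$ of $\M$ into served cells. Outside $\Omega$, we put $\mathcal S=\emptyset$. Our rule is
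\begin{equation}\label{eq:rule}
A^*f:=\frac1{\Prob(\Omega)}\sum_{Q\in\mathcal S}A_Qf.
\end{equation}
Its weights are nonnegative, and $\lesssim2^{Jd}\leq N$ of them are nonzero. Both of its errors are controlled by the quantities
\begin{equation}\label{eq:E}
E_\alpha:=r_0^\alpha+\max_{0\leq i\leq I}\,2^{\,i+5(\alpha+d)(i+1)^2}\,r_i^\alpha\,\delta_i,\qquad\alpha>0.
\end{equation}

\begin{proposition}\label{pr:upper}
For every $\alpha>0$, we have $1-\Prob(\Omega)\lesssim E_\alpha$. If $\Prob(\Omega)\geq1/2$, then $\E A^*f=\int f\dd\mu$ for all $f\in L_1(\mu)$, and
\begin{align*}
\rmse(A^*,H^s_p)^2&\lesssim E_{2s+d},&&0\leq s\leq s_0,\quad2\leq p\leq\infty,\\
\E\big[\wce(A^*,H^s_p)^q\big]&\lesssim E_{sq},&&d/p<s\leq s_0,\quad1<p\leq\infty.
\end{align*}
\end{proposition}
\begin{proof}
For $0\leq i<I$, a cell of level $j_{i+1}$ can belong to $\mathcal S$ only if one of its subcells of level $j_i$ is not served. This has probability $\lesssim2^{d(j_i-j_{i+1})}\delta_i$. Together with \eqref{eq:gaps} and the trivial bound at level $j_0$, we obtain
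\begin{equation}\label{eq:leaf}
r_i^\alpha\,\Prob(Q\in\mathcal S)\lesssim2^{-i}E_\alpha,\qquad Q\in\Q_{j_i},\quad i=0,\ldots,I.
\end{equation}
Likewise, $1-\Prob(\Omega)\lesssim2^{dj_I}\delta_I=2^{(\alpha+d)j_I}r_I^\alpha\delta_I\leq E_\alpha$.

The partition $\mathcal S$ and the choice of slots are $\mathcal G$-measurable, and distinct cells use distinct slots. By Lemmas \ref{le:local} and \ref{le:independent}, the terms $A_Qf$ in \eqref{eq:rule} are conditionally independent with means $\int_Qf\dd\mu$. Hence, $\E[A^*f\mid\mathcal G]=1_\Omega\Prob(\Omega)^{-1}\int f\dd\mu$, and $A^*$ is unbiased. For $\|f\|_{H^s_2}\leq1$, the law of total variance, \eqref{eq:approx2}, and \eqref{eq:leaf} yield
\begin{align*}
\Var(A^*f)&\lesssim1-\Prob(\Omega)+\sum_{i=0}^I\sum_{Q\in\Q_{j_i}}\Prob(Q\in\mathcal S)\,\mu(Q)\inf_{g\in\Pi}\int_Q|f-g|^2\dd\mu\\
&\lesssim1-\Prob(\Omega)+\sum_{i=0}^Ir_i^{2s+d}\max_{Q\in\Q_{j_i}}\Prob(Q\in\mathcal S)\lesssim E_{2s+d}.
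\end{align*}
This proves the first bound, since $H^s_p\hookrightarrow H^s_2$ for $p\geq2$.

Nonnegativity and exactness imply $|A_Qf-\int_Qf\dd\mu|\leq2\mu(Q)\omega_Q(f)$. Let $W_i$ be the total measure of the cells of level $j_i$ in $\mathcal S$. H\"older's inequality and \eqref{eq:approxinf} give
\begin{equation*}
\wce(A^*,H^s_p)\lesssim\Big|\frac{1_\Omega}{\Prob(\Omega)}-1\Big|+\sum_{i=0}^Ir_i^sW_i^{1/q}.
\end{equation*}
The first term has $q$-th moment $\lesssim1-\Prob(\Omega)$, and $r_i^{sq}\,\E W_i\lesssim2^{-i}E_{sq}$ by \eqref{eq:leaf}. Minkowski's inequality completes the proof.
\end{proof}

\section{Consequences for dimension at least three}
The lower and upper bounds match up to constant factors:

\begin{theorem}\label{th:main}
Let $d\geq3$, $K\geq1$, and $s_0\in\mathbb N$. There is $T_0$ such that the following holds for every $(h,K)$-diffusive chain and every $n$ with $T=nh\geq T_0$. Put $N=\min\{n,T^{d/(d-2)}\}$. There is an unbiased rule $A^*$ with nonnegative weights, $\lesssim N$ of which are nonzero, such that
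\begin{align}
\rmse(A^*,H^s_p)&\lesssim N^{-s/d-1/2},&&0\leq s\leq s_0,\quad2\leq p\leq\infty,\label{eq:main1}\\
\big(\E[\wce(A^*,H^s_p)^q]\big)^{1/q}&\lesssim N^{-s/d},&&d/p<s\leq s_0,\quad1<p\leq\infty.\label{eq:main2}
\end{align}
Conversely, every algorithm satisfies \eqref{eq:main1} with $\gtrsim$, and every rule satisfies \eqref{eq:main2} with $\gtrsim$.
\end{theorem}
Note that $T_0$ depends only on $\M$, $\mu$, $K$, and $s_0$. The implied constants may also depend on $s$ and $p$, but not on the initial law.
\begin{proof}
We use \eqref{eq:rule} with $\eta=1/8$. Since $d\geq3$ and $u_i\gtrsim r_i^2$, the estimate \eqref{eq:global} gives
\begin{equation*}
u_i\sum_{l=1}^{m_i}\sup P_{lv_i}\lesssim u_im_i+u_i^{1-d/2}\lesssim1+u_i+r_i^{2-d}\lesssim u_ir_i^{-d}.
\end{equation*}
We have $r_i\geq2^{i^3}N^{-1/d}$, $hN\leq T$, and $N^{(d-2)/d}\leq T$. By \eqref{eq:u},
\begin{equation}\label{eq:Hsmall}
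H_i\lesssim(i+1)^2\big(hr_i^{-d}+r_i^{2-d}\big)\lesssim(i+1)^2\,2^{-i^3}\,T.
\end{equation}
Lemma \ref{le:hitting} yields $\delta_i\lesssim\exp(-c\,2^{i^3}/(i+1)^2)$ with some $c>0$. As $r_i^\alpha=2^{\alpha i^3}r_0^\alpha$, we conclude $E_\alpha\lesssim r_0^\alpha\asymp N^{-\alpha/d}$ for every $\alpha>0$. The case $\alpha=1$ shows $\Prob(\Omega)\geq1/2$ for large $T$, and Proposition \ref{pr:upper} gives the upper bounds.

For the lower bounds, we claim that
\begin{equation}\label{eq:sausage}
1-U(r)\lesssim\min\{nr^d,\;Tr^{d-2}\},\qquad r^2\leq1/K.
\end{equation}
The bound $nr^d$ is immediate, and it implies the other one if $r^2<h$. Suppose $r^2\geq h$, and put $k=\lfloor r^2/h\rfloor\leq n$. By \eqref{eq:diffusive}, for each $l\leq k$, the chain is within distance $r$ of its starting point after $l$ steps with probability $\gtrsim1$. The strong Markov property at the first visit to the closed ball of radius $r$ around $x$ implies
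\begin{equation*}
k\,\Prob\big(\dist(x,\Gamma)\leq r\big)\lesssim\sum_{l=1}^{n+k}\Prob\big(\dist(x,X_l)\leq2r\big).
\end{equation*}
Integration over $x$ gives $1-U(r)\lesssim nr^d/k\lesssim Tr^{d-2}$, which proves \eqref{eq:sausage}. Thus, $U(cN^{-1/d})\geq1/2$ for a small constant $c>0$, and Proposition \ref{pr:lower} applies.
\end{proof}

\begin{remark}
We have $N\asymp n$ if and only if $h\gtrsim n^{-2/d}$. Hence, the chain is as good as the best randomized method with $n$ nodes precisely when its step length $\sqrt h$ is at least of the order of the mesh size $n^{-1/d}$. For smaller steps, $O(T^{d/(d-2)})$ evaluations of $f$ already achieve the optimal order.
\end{remark}

\section{Consequences for surfaces}
For $d=2$, the sum in \eqref{eq:H} grows logarithmically, and rare large holes can dominate the error. Since the slots of every type are spread over the whole trajectory, no scale loses more than a small fraction of the time $T$. This allows us to determine the constant in the exponent.

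\begin{theorem}\label{th:surface}
Let $d=2$, $s_0\in\mathbb N$, and $0<\varepsilon<1$. Let $X_k=Y_{kh}$ be the Langevin diffusion of Example \ref{ex:langevin}, with $Y_0\sim\mu$ and $h\leq h_0$. There is $T_0$ such that, for $T=nh\geq T_0$, there is an unbiased rule $A^*$ with nonnegative weights and
\begin{align}
\rmse(A^*,H^s_p)&\lesssim n^{-(s+1)/2}+\exp\big(-(2-\varepsilon)\sqrt{\pi\varrho_*(s+1)T}\,\big),\label{eq:surf1}\\
\big(\E[\wce(A^*,H^s_p)^q]\big)^{1/q}&\lesssim n^{-s/2}+\exp\big(-(2-\varepsilon)\sqrt{2\pi\varrho_*sT/q}\,\big),\label{eq:surf2}
\end{align}
where $s$ and $p$ range as in \eqref{eq:main1} and \eqref{eq:main2}, respectively. Conversely, with $2+\varepsilon$ in place of $2-\varepsilon$, every algorithm satisfies \eqref{eq:surf1} with $\gtrsim$, and every rule satisfies \eqref{eq:surf2} with $\gtrsim$.
\end{theorem}
Here, $T_0$ and the implied constants may also depend on $\varepsilon$.
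\begin{proof}
Put $\theta:=2\pi\varrho_*T$. It suffices to prove, for all $\alpha>0$ and a suitable $\eta$, that
\begin{equation}\label{eq:goal}
E_\alpha\lesssim n^{-\alpha/2}+e^{-(2-\varepsilon)\sqrt{\alpha\theta}},\qquad\sup_{0<r\leq1}r^\alpha U(r)\gtrsim n^{-\alpha/2}+e^{-(2+\varepsilon)\sqrt{\alpha\theta}}.
\end{equation}
Indeed, the first estimate gives $\Prob(\Omega)\geq1/2$ for large $T$, and we can apply Propositions \ref{pr:upper} and \ref{pr:lower} with $\alpha=2s+2$ and $\alpha=sq$.

We choose $\eta\leq\varepsilon/14$ and $\gamma=1-\eta$. For $t\leq1$, we have $G_t(x,y)\leq\sup_zG_t(z,z)=(4\pi t)^{-1}+O(1)$. Together with \eqref{eq:FK} and \eqref{eq:global}, this gives
\begin{equation*}
\sup P_k\leq\frac1{4\pi\varrho_*kh}+O(1),\qquad k\geq1.
\end{equation*}
We insert this into \eqref{eq:H} and use \eqref{eq:u} as well as $m_i\lesssim r_i^{-2}$, $u_im_i\lesssim1+u_i$, and $hr_i^{-2}\leq4^{-i^3}T$. With some constant $C$, we obtain
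\begin{equation*}
H_i\leq\frac{z_i}{2\pi\varrho_*}+C(i+1)^2\,4^{-i^3}\,T,\qquad z_i:=\log(1/r_i)+C(i+1)^2.
\end{equation*}
If the second summand is at least $\eta$ times the first, then $H_i$ obeys the final bound in \eqref{eq:Hsmall}, and the $i$-th term of the maximum in \eqref{eq:E} is $\lesssim r_0^\alpha$ as before. Otherwise, Lemma \ref{le:hitting} gives $\delta_i\lesssim\exp(-(1-6\eta)\theta/z_i)$. By \eqref{eq:gaps} and the inequality of arithmetic and geometric means, the $i$-th term is then at most
\begin{equation*}
\exp\Big(O(T^{4/9})-\alpha z_i-\frac{(1-6\eta)\theta}{z_i}\Big)\leq\exp\big(O(T^{4/9})-2(1-6\eta)\sqrt{\alpha\theta}\,\big)\lesssim e^{-(2-\varepsilon)\sqrt{\alpha\theta}}.
\end{equation*}
Since $r_0^\alpha\lesssim n^{-\alpha/2}+\exp(-\alpha T^{2/3}/2)$, the first estimate in \eqref{eq:goal} follows.

We turn to the second estimate. The term $n^{-\alpha/2}$ is obtained from $1-U(r)\lesssim nr^2$. For the other term, we use the classical variational bound on survival probabilities. Let $0<r<r_*$, and let $x$ be within distance $r_*$ of a fixed minimizer of $\varrho$. Define
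\begin{equation*}
\psi(y):=\min\Big\{1,\;\frac{\log_+(\dist(x,y)/r)}{\log(r_*/r)}\Big\}.
\end{equation*}
If $r_*\leq1$ is small enough in terms of $\varepsilon$, then polar coordinates around $x$ show
\begin{equation*}
\|\psi\|^2\geq\frac12,\qquad\frac{\|\nabla\psi\|^2}{\|\psi\|^2}\leq\frac{(1+\varepsilon)\,2\pi\varrho_*}{\log(r_*/r)},
\end{equation*}
with norms taken in $L_2(\mu)$. Let $S_t$ be the semigroup of $Y$ killed on the closed ball of radius $r$ around $x$. It is self-adjoint and positivity preserving, and $\psi$ lies in the domain of its Dirichlet form. Using $0\leq\psi\leq1$ and Jensen's inequality for the spectral measure of $\psi$, we obtain
\begin{equation*}
\Prob\big(\dist(x,Y_{[0,T]})>r\big)=\langle1,S_T1\rangle\geq\langle\psi,S_T\psi\rangle\geq\frac12\exp\Big(-\frac{(1+\varepsilon)\theta}{\log(r_*/r)}\Big).
\end{equation*}
We have $\Gamma\subset Y_{[0,T]}$, and the admissible points $x$ have measure $\gtrsim1$. The choice $\log(r_*/r)=\sqrt{\theta/\alpha}$ now gives $r^\alpha U(r)\gtrsim e^{-(2+\varepsilon)\sqrt{\alpha\theta}}$.
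\end{proof}

Comparing the two terms in \eqref{eq:surf1} reveals a sharp threshold:

\begin{corollary}\label{co:threshold}
In the setting of Theorem \ref{th:surface}, fix $s\geq0$ and $\tau>0$, and let $T=\tau\log^2n$ with $n\to\infty$. If
\begin{equation*}
\tau>\frac{s+1}{16\pi\varrho_*},
\end{equation*}
then the minimal root mean square error in $H^s_2$ is of order $n^{-(s+1)/2}$. If the reverse strict inequality holds, then it is larger by a positive power of $n$.
\end{corollary}

For the uniform measure on the unit sphere $\mathbb S^2$, the threshold is $\tau=(s+1)/4$. By \cite{DPRZ}, the path needs the time $(1+o(1))\log^2n$ to come within distance $n^{-1/2}$ of every point. For $s<3$, the optimal rate is thus reached well before the covering radius has dropped to $n^{-1/2}$.

We can also let the step size tend to zero:

\begin{corollary}\label{co:path}
Let $Y$ be the stationary Langevin diffusion, and let $s\geq0$. Among all algorithms that may use $f$ along the entire path $(Y_t)_{0\leq t\leq T}$, the minimal root mean square error in $H^s_2$ is, as $T\to\infty$,
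\begin{equation*}
\asymp T^{-\frac12-\frac{s+1}{d-2}}\quad\text{if }d\geq3,\qquad\exp\big(-(2+o(1))\sqrt{\pi\varrho_*(s+1)T}\,\big)\quad\text{if }d=2.
\end{equation*}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems \ref{th:main} and \ref{th:surface} with small $h$. For the lower bounds, we apply Proposition \ref{pr:lower} to $\Gamma=Y_{[0,T]}$. If $d=2$, then the required estimate on $U$ was proved above for this set. If $d\geq3$, then $1-U(r/2)\lesssim Tr^{d-2}$ follows from \eqref{eq:sausage} with $h=2^{-l}T$ and $l\to\infty$, by continuity of the path.
\end{proof}

\section{Relations to Bayesian Monte Carlo}
The rule \eqref{eq:rule} uses the transition densities. For the worst case error, they are not needed. As in \cite{EGO}, let $\widehat A^{\,\geq0}$ and $\widehat A$ be rules with the nodes $X_1,\ldots,X_n$ whose weights minimize $\wce(\cdot,H^s_p)$ over nonnegative and over real weights, respectively. These weights depend on the chain only through the nodes.

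\begin{corollary}
Let $1<p\leq\infty$ and $d/p<s\leq s_0$. Under the assumptions of Theorem \ref{th:main}, both $A=\widehat A^{\,\geq0}$ and $A=\widehat A$ satisfy
\begin{equation*}
\big(\E[\wce(A,H^s_p)^q]\big)^{1/q}\asymp n^{-s/d}+T^{-s/(d-2)}.
\end{equation*}
Under the assumptions of Theorem \ref{th:surface}, they satisfy \eqref{eq:surf2} and its converse.
\end{corollary}
\begin{proof}
The weights of $A^*$ are admissible in both minimization problems, and the lower bounds hold for every rule.
\end{proof}

Bayesian cubature with the reproducing kernel of $H^s_2$, $s>d/2$, as its prior covariance has the posterior mean $\widehat Af$ and the posterior variance $\wce(\widehat A,H^s_2)^2$, cf.~\cite{Briol,EGO}. Along a diffusive chain in dimension $d\geq3$, the expected posterior variance is therefore of exact order $N^{-2s/d}$.

\section{Beyond exact diffusions}\label{sec:beyond}
In practice, the diffusion is replaced with a discretization. A discrete version of the parametrix method shows that Definition \ref{def:diffusive} can be checked on a single step. In this section, all densities are taken with respect to $\vol$, which changes them only by bounded factors.

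\begin{proposition}\label{pr:onestep}
For every $L\geq5$, there is $K$ such that any chain with $h\leq1/K$ and
\begin{equation}\label{eq:onestep}
|P_1(x,y)-G_h(x,y)|\leq L\,h^{(1-d)/2}\exp\Big(-\frac{\dist(x,y)^2}{Lh}\Big),\qquad x,y\in\M,
\end{equation}
is $(h,K)$-diffusive.
\end{proposition}
\begin{proof}
Let $*$ denote the composition of kernels. Put $V_0:=P_1-G_h$ and $V_m:=V_0*G_{mh}$. Since $V_0(x,\cdot)$ has integral zero, we have, for $m\geq1$ and $t=mh\leq1$,
\begin{equation*}
V_m(x,y)=\int_\M V_0(x,z)\big(G_t(z,y)-G_t(x,y)\big)\dd\!\vol(z).
\end{equation*}
We apply the gradient bound \eqref{eq:heat}, with $2L$ in place of $5$, along a shortest geodesic from $x$ to $z$. With $(a-b)_+^2\geq a^2/2-b^2$ and $t\geq h$, this gives
\begin{equation*}
|G_t(z,y)-G_t(x,y)|\lesssim\dist(x,z)\,t^{-\frac{d+1}2}\exp\Big(-\frac{\dist(x,y)^2}{4Lt}+\frac{\dist(x,z)^2}{2Lh}\Big).
\end{equation*}
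Hence, \eqref{eq:onestep} implies $|V_m(x,y)|\lesssim h\,t^{-(d+1)/2}\exp(-\dist(x,y)^2/(4Lt))$. By the lower bound in \eqref{eq:heat}, there are $C,\Lambda\geq1$ such that
\begin{equation*}
|V_{m-1}|\leq C\sqrt{h/m}\;G_{\Lambda mh},\qquad G_{mh}\leq C\,G_{\Lambda mh},\qquad1\leq m\leq1/(\Lambda h).
\end{equation*}

We have $P_k-G_{kh}=\sum_{m=1}^kP_{k-m}*V_{m-1}$, where $P_0$ is the identity. Suppose that $\Lambda kh\leq1$ and $P_l\leq2CG_{\Lambda lh}$ for $1\leq l<k$. Then the semigroup property yields
\begin{equation}\label{eq:duhamel}
|P_k-G_{kh}|\leq4C^2\sqrt{kh}\;G_{\Lambda kh}.
\end{equation}
If $4C\sqrt{kh}\leq1$, this implies $P_k\leq2CG_{\Lambda kh}$. By induction, \eqref{eq:duhamel} holds whenever $kh$ is below a small constant. For large $K$, it implies \eqref{eq:diffusive} in view of \eqref{eq:heat}.
\end{proof}

\begin{example}[Langevin and Metropolis algorithms]
Let $b$ be a bounded measurable vector field, and let $\iota$ be half the injectivity radius. From the state $x$, propose $y=\exp_x(v)$, where $v\in T_x\M$ is Gaussian with mean $hb(x)$ and covariance $2hI$, conditioned on $|v|<\iota$. With $\rho=\dist(x,y)$ and small $h$, the proposal density vanishes for $\rho\geq\iota$ and otherwise has the form
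\begin{equation}\label{eq:form}
(4\pi h)^{-d/2}\exp\Big(-\frac{\rho^2}{4h}+O\big(\rho+\sqrt h\,\big)\Big).
\end{equation}
The heat kernel $G_h$ has the same form for $\rho<\iota$, by its short time expansion away from the cut locus, cf.~\cite[Chapter 5]{Hsu}. Together with \eqref{eq:heat} for $\rho\geq\iota$, this gives \eqref{eq:onestep}. If all proposals are accepted and $b=\nabla\log\varrho$, then the chain is the unadjusted Langevin algorithm, cf.~\cite{RT}. Thus, Theorem \ref{th:main} applies to it for $d\geq3$ and all small $h$, and the re-weighting removes its discretization bias exactly.

If a Metropolis step with target $\mu$ is added, then \eqref{eq:form} shows that the acceptance probability is $\exp(O(\rho+\sqrt h))$. Its mean over the proposals is $1-O(\sqrt h)$. The chain of accepted moves therefore again has a density of the form \eqref{eq:form}. Hence, Theorem \ref{th:main} also covers the random walk Metropolis algorithm ($b=0$) and the Metropolis adjusted Langevin algorithm ($b=\nabla\log\varrho$), with $n$ counting accepted moves.
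\end{example}

\section{Perspectives}
After optimal re-weighting, the value of a diffusive trajectory is determined by the holes it leaves, and it can be much larger than the mixing time suggests. Several questions remain open. The rule \eqref{eq:rule} needs multi-step transition densities, which are rarely explicit, and we do not know whether the worst case optimal weights also attain \eqref{eq:main1}. On surfaces, we have found the sharp constant only for the exact stationary diffusion. Finally, it would be interesting to find the analogue of \eqref{eq:N} for samplers with momentum, whose paths are not diffusive at small scales.

\end{document}
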